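# Optimal Oracle Exponents for Hybrid Learning and Games with Constrained Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okoroafor, Kleinberg and Kim (2026) learn against a constrained adversary with $O(T^2)$ calls to a linear optimization oracle, and so solve factorized zero-sum games to accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-4})$ calls. We study how far these counts can be reduced for finite classes and linear losses.

For separated classes, which include binary classes with small separator sets, $T^{1/2+\alpha}$ calls give regret $\tilde O(\sqrt T)$ for every fixed $\alpha>0$, even when the adversary sees each hypothesis before moving. The exponent $1/2$ is optimal. If either the constraint or the separation is dropped, $\tilde\Omega(T)$ calls are necessary.

For games between separated classes, we obtain a randomized solver with $\tilde O(\varepsilon^{-1-\alpha})$ calls and a lower bound of $\Omega(\varepsilon^{-1})$. Deterministic solvers need $\Omega(\varepsilon^{-2})$ calls. Thus the previously known rate $\varepsilon^{-2}$ is optimal without randomization, and randomization improves it nearly quadratically.

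## 1 Introduction

Many hypothesis classes are too large to enumerate but admit good optimization routines. An oracle-efficient learner treats such a routine as a black box, and the number of calls is often its main cost.

In hybrid online learning, features are i.i.d. and labels are adversarial (Lazaric and Munos, 2009). Okoroafor, Kleinberg and Kim (2026), henceforth OKK, require the adversary to choose its labeling functions from a fixed class. They use this constraint to estimate each new loss on old samples. Their learner also solves games whose payoff has the form $\mathbb E_x\,u(h(x),r(x))$.

Buzaglo and Hazan (2026) have since obtained near-optimal regret for binary classes without the constraint. It is therefore natural to ask what the constraint still buys. This work shows that it can reduce the number of oracle calls from about $T$ to about $\sqrt T$.

### 1.1 Problem Formulation

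Let $\mathcal H,\mathcal R\subseteq[-1,1]^{\mathcal X}$ each have at most $N$ elements, where $N\ge2$ is known. Let $\mathcal D$ be an unknown distribution on $\mathcal X$. In round $t$:

1. The learner announces $h_t\in\operatorname{conv}\mathcal H$.
2. The adversary sees $h_t$ and chooses $r_t\in\operatorname{conv}\mathcal R$.
3. A fresh $x_t\sim\mathcal D$ is drawn. The learner pays $h_t(x_t)r_t(x_t)$ and observes $(x_t,r_t)$.

The regret is
$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_t h_t(x_t)r_t(x_t)-\min_{h\in\mathcal H}\sum_t h(x_t)r_t(x_t)\Big].$$

Any loss that is affine in the prediction with bounded slope reduces to this one, by replacing each label with the corresponding slope. For $\pm1$-valued $\mathcal H$, our upper bounds cover every convex Lipschitz loss, because such a loss lies below its chord and equals it at $\pm1$.

**Oracle model.** A *linear optimization oracle* takes finitely many points $z_i$ and real weights $w_i$, and returns a member of the class minimizing $\sum_iw_ih(z_i)$. As in OKK's algorithm, every output must be a convex combination of functions already returned. No other function can be certified to lie in $\operatorname{conv}\mathcal H$, since the returned functions might be the whole class.

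**Games.** Let $u:[-1,1]^2\to[-1,1]$ be affine in each argument, and let $U(h,r)=\mathbb E_{\mathcal D}\,u(h(x),r(x))$. For binary classes, this covers the mixed extension of every bounded payoff. A solver has an oracle for each class and outputs a pair $(\bar h,\bar r)$. Its *gap* is $\max_rU(\bar h,r)-\min_hU(h,\bar r)$.

**Separation.** For a finite list $Z$ of points, write $\hat h=(h(z))_{z\in Z}/\sqrt{|Z|}$. A class is *$\gamma$-separated*, for $0<\gamma\le1$, if there is a known $Z$ such that each member $h$ has a unit vector $a_h$ with
$$a_h\cdot(\hat h-\hat h')\ge\gamma\qquad\text{for every other member }h'.$$
The learner does not need to know the vectors $a_h$, and the condition does not involve $\mathcal D$.

A *separator set* for a $\pm1$-valued class is a set on which any two members differ. If it has size $s\ge2$, then $a_h=\hat h$ gives $\gamma=2/s$, and the class has at most $2^s$ members. Parities, monotone conjunctions and monotone disjunctions on $s$ variables all have separator sets of size $s$.

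### 1.2 Overview of Results

Throughout, $\lambda=\log(2NT)$.

**Theorem 1.1.** Let $\mathcal H$ be $\gamma$-separated and let $1\le J\le T$ be an integer. There is a randomized learner with
$$\mathrm{Reg}(T)=O\big((11\lambda/\gamma)^J\sqrt T\big)$$
that makes $O\big(J\lambda^{5/2}\,T^{\frac12+\frac1{2J}}\big)$ oracle calls. For $J=1$, the same bounds hold with $\gamma=1$ for every $\mathcal H$, separated or not.

So $\tilde O(T)$ calls always suffice, and separation brings the exponent arbitrarily close to $1/2$. Neither exponent can be lowered.

**Theorem 1.2.** Consider randomized learners that make at most $Q\ge1$ calls.

- **(a)** There are $1$-separated binary classes $\mathcal H=\mathcal R$ of size $2Q$ on which $\mathrm{Reg}(T)\ge T/(2Q)$.
- **(b)** For the same $\mathcal H$ and an unconstrained adversary, $\mathrm{Reg}(T)\ge T/\sqrt{8Q}$.
- **(c)** If $T\ge4\sqrt Q$, then for each learner there are classes $\mathcal H,\mathcal R$ of size $\mathrm{poly}(Q)$, with no separation promised, on which $\mathrm{Reg}(T)\ge T/(128\sqrt Q)$.

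Two copies of the learner, playing against each other, solve games.

**Corollary 1.3.** Fix $\alpha>0$. If both classes are $\gamma$-separated, a randomized solver achieves expected gap at most $\varepsilon$ using $O(\varepsilon^{-2}\log N)$ samples and
$$\varepsilon^{-1-\alpha}\cdot\mathrm{poly}_\alpha\big(\log(N/\varepsilon),1/\gamma\big)$$
oracle calls.

**Theorem 1.4.** Consider games with $u(a,b)=ab$, a known uniform distribution, and $\tfrac19$-separated classes of size $O(\varepsilon^{-3})$. To guarantee gap $\varepsilon$, randomized solvers need $\Omega(\varepsilon^{-1})$ calls and deterministic solvers need $\Omega(\varepsilon^{-2})$ calls.

Deterministic solvers with $O(\varepsilon^{-2})$ calls are known (Juditsky and Nemirovski, 2016; Cox, Juditsky and Nemirovski, 2017). On this family, the optimal exponent is therefore $2$ without randomization and $1$ with it.

Theorem 1.2(c) shows that the online result fails without separation. Whether Corollary 1.3 also fails without it remains open.

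The algorithm relies on the following sampling bound.

**Proposition 1.5.** Let $H$ and $A$ be subsets of the Euclidean unit ball, each of size at most $N$. Draw $h^1,\dots,h^M$ independently from a distribution $\mu$ on $H$. With probability at least $1-\delta$, every $v\in\operatorname{conv}A$ satisfies
$$\mathbb E_{h\sim\mu}\Big(\langle v,h\rangle-\max_i\langle v,h^i\rangle\Big)_+=O\Big(\frac{\log^{5/2}(NM/\delta)}{M}\Big).$$

If $v$ ranged over the whole unit ball, the rate would be $M^{-1/2}$. This difference is the source of the saving from constraining the adversary.

### 1.3 Technical Overview

The learner runs projected gradient descent on the convex hull of the hypotheses found so far. This needs no oracle calls and controls regret against those hypotheses. The oracle is used only to find more of them.

Before a block of rounds, the learner samples perturbed leaders. By Proposition 1.5, a typical perturbed leader then gains almost nothing during the block. An unlikely hypothesis, however, could gain a great deal during a long block.

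We handle this with nested blocks. Suppose that no hypothesis gains more than $b$ in any short block. By separation, perturbations of size about $b/\gamma$ ensure that every hypothesis likely to lead after a short block was already likely to be sampled before it. A potential argument then bounds the gain over $n$ consecutive short blocks by $O(b\lambda/\gamma)$, rather than $nb$. We repeat this at $J$ scales.

The lower bounds in Theorems 1.2(c) and 1.4 arrange hypotheses in levels and force many calls at each level. A later level stays hidden because, in every direction the algorithm has queried, an earlier level is at least as good.

### 1.4 Technical Preliminaries

We use the standard bound $\mathbb E\max_{i\le N}Y_i\le s\sqrt{2\log N}$ for centered $s$-subgaussian variables. We also use the following result.

**Theorem 1.6 (Banaszczyk, 1998).** Let $K\subseteq\mathbb R^d$ be closed and convex, with standard Gaussian measure at least $1/2$. For any vectors $v_1,\dots,v_k$ of norm at most $1$, there are signs with $\sum_i\pm v_i\in5K$.

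### 1.5 Comparison to Prior Work

**Online learning.** OKK allow infinite classes and general convex losses, so their setting is broader than ours. Buzaglo and Hazan (2026) use one call per round against an unconstrained adversary that does not see the current random hypothesis. Lazy perturbed leaders make order $\sqrt T$ calls against oblivious adversaries (Kalai and Vempala, 2005). Neither guarantee covers an adversary that responds to $h_t$, as the adversary in OKK's application to games does.

For arbitrary convex bodies, the minimax regret with $Q$ calls is of order $\sqrt T+T/Q^{1/4}$ (Aggarwal, 2026; see also Weibel, Gaillard, Koolen and Taylor, 2026, and Sinha, 2026). The instances that are hard for randomized learners there do not have polynomially many extreme points. Theorem 1.2(c) uses a shared simplex as Aggarwal does, and a shrinking chain similar to that of Weibel et al. Parts (a) and (b) are sparsity arguments in the style of Jaggi (2013) and Lan (2013).

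**Games.** To our knowledge, the best previous bound for our games is of order $\varepsilon^{-2}$, from the solvers cited above. The optimistic perturbed leader of Suggala and Netrapalli (2020) uses order $1/\varepsilon$ rounds but order $\varepsilon^{-2}$ calls. Like these methods, we use a linear optimization oracle for both players. OKK need only best responses for the second player.

**Techniques.** Perturbing on a separator set is due to Syrgkanis, Krishnamurthy and Schapire (2016). The noise shift in Lemma 2.3 follows the privacy argument of Neel, Roth and Wu (2019). The potential is that of Abernethy, Lee, Sinha and Tewari (2014), and sampling constraints so that few others are violated goes back to Clarkson (1995). Lemma A.1 is a standard use of the rounding of Lovász, Spencer and Vesztergombi (1986); see Reis and Rothvoss (2022). The new algorithmic ingredient is the nested sampling scheme, which turns this sparsity into a bound on oracle calls.

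## 2 Hybrid Learning with Few Oracle Calls

Section 2.1 bounds regret on a fixed sample. Section 2.2 transfers the bound to the unknown distribution.

### 2.1 Regret on a Fixed Sample using Nested Perturbations

Fix points $x_1,\dots,x_m$ and set $\langle f,g\rangle=\frac1m\sum_if(x_i)g(x_i)$. Both classes lie in the unit ball.

**Theorem 2.1.** Make the assumptions of Theorem 1.1, and let $\Lambda=11\lambda/\gamma$ and $\tau\le T$. Algorithm 1 makes $O(J\lambda^{5/2}\tau^{\frac12+\frac1{2J}})$ calls. For all adaptively chosen $r_t\in\operatorname{conv}\mathcal R$,
$$\mathbb E\max_{h\in\mathcal H}\sum_{t\le\tau}\langle r_t,h_t-h\rangle=O(\Lambda^J\sqrt\tau).$$

**Overview of Algorithm 1.** For a large absolute constant $C$, set
$$B=\lceil\sqrt\tau\rceil,\qquad\eta=1/B,\qquad n=\lceil\tau^{1/(2J)}\rceil,\qquad\sigma=\sqrt{8\lambda}/\gamma,$$
$$b_j=2\Lambda^j,\qquad w_j=\min\{n^j,B\},\qquad M_j=\lceil Cnw_j\lambda^{5/2}\rceil.$$
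For $0\le j\le J$, divide the rounds into consecutive *level-$j$ blocks* of length $Bn^j$, the last possibly shorter. Each block above level $0$ consists of at most $n$ blocks of the level below. Level $J$ has a single block.

When $J=1$ and no separation is assumed, take $Z=(x_1,\dots,x_m)$ and $\gamma=1$.

> **Algorithm 1.** Obtain any $h_1$ from the oracle and set $S=\{h_1\}$. For $t=1,\dots,\tau$:
>
> 1. For each $j<J$ such that a level-$j$ block starts at $t$, let $P$ be the rounds before $t$ in the current level-$(j+1)$ block. Repeat $M_j$ times: draw a standard Gaussian $g\in\mathbb R^Z$ and add to $S$ a maximizer over $\mathcal H$ of
> $$\frac1{b_j}\Big\langle\sum_{s\in P}v_s,h\Big\rangle+\sigma\,g\cdot\hat h.$$
> 2. Play $h_t$ and observe $r_t$.
> 3. Let $h_{t+1}\in\operatorname{conv}S$ be a closest point to $h_t-\eta r_t$. Set $v_t=h_t-\eta r_t-h_{t+1}$.

Each maximization is one oracle call. Step 3 is a convex quadratic program over known hypotheses.

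Define the affine functions
$$f_t(h)=\langle v_t,h-h_{t+1}\rangle,\qquad f_I=\sum_{t\in I}f_t.$$
The projection gives $f_t\le0$ on the current set $S$. Since $h_t\in\operatorname{conv}S$, it also gives $\|v_t\|\le\eta$, so $f_t\le2\eta$ on all of $\mathcal H$.

For a block $I$ below level $J$, let $\mu_I$ be the conditional law of each hypothesis sampled for it.

**Lemma 2.2.** With probability at least $1-1/T$, every block $I$ below level $J$ satisfies $\mathbb E_{\mu_I}(f_I)_+\le2/n$.

*Proof.* Let $I=[s,e]$ have level $j$. The linear part of $f_I$ telescopes:
$$\sum_{t\in I}v_t=h_s-h_{e+1}-\eta\sum_{t\in I}r_t=Wv,$$
where $W=2+\eta|I|\le3w_j$ and $v\in\operatorname{conv}(\mathcal H\cup-\mathcal H\cup-\mathcal R)$.

The samples $h^i$ for this block belong to $S$ throughout $I$. Hence $f_I(h^i)\le0$, and
$$f_I(h)\le W\Big(\langle v,h\rangle-\max_i\langle v,h^i\rangle\Big).$$
Condition on the history before these samples, and apply Proposition 1.5 with $3N$ in place of $N$ and $\delta=T^{-3}$. The proposition is uniform in $v$, so $v$ may depend on the samples. For large $C$ it gives the bound $2/n$. A union bound over at most $J\tau\le T^2$ blocks finishes the proof. ∎

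For $F:\mathcal H\to\mathbb R$, define
$$\Phi(F)=\mathbb E_g\max_h\big(F(h)+\sigma\,g\cdot\hat h\big),$$
and let $\mu^F$ be the law of the maximizer. In the case without separation, we identify hypotheses that agree on the sample. In both cases the vectors $\hat h$ are distinct, so the maximizer is almost surely unique. We have
$$\max F\le\Phi(F),\qquad\Phi(0)\le\sigma\sqrt{2\log N}\le4\lambda/\gamma.$$

**Lemma 2.3.** Let $f\le1$ on $\mathcal H$. Suppose that either

- (i) $\mathcal H$ is $\gamma$-separated, or
- (ii) $f(h)=a\cdot\hat h+c$ with $\|a\|\le1/\gamma$.

Then every $F$ satisfies $\Phi(F+f)\le\Phi(F)+e\,\mathbb E_{\mu^F}f_++1/n$.

*Proof.* Put $\tilde f=f_+$ in case (i) and $\tilde f=f$ in case (ii). Let $E_h$ be the set of $g$ for which $h$ maximizes the perturbed $F+\tilde f$. Using this maximizer as a candidate in $\Phi(F)$ gives
$$\Phi(F+f)-\Phi(F)\le\Phi(F+\tilde f)-\Phi(F)\le\sum_h\Pr(E_h)\,f_+(h).\tag{1}$$

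For each $h$, there is a vector $s$ with $\|s\|\le1/\sqrt{8\lambda}$ such that $h$ maximizes the perturbed $F$ throughout $E_h+s$:

- In case (i), take $s=a_h/(\sigma\gamma)$. Removing $\tilde f\in[0,1]$ costs $h$ at most $1$ against any rival, and the shift gains at least $1$.
- In case (ii), take $s=a/\sigma$, which reproduces $f$ up to a constant.

The Gaussian change of measure now gives
$$\mu^F(h)\ge\mathbb E\big[\mathbf 1_{E_h}(g)\,e^{-g\cdot s-\|s\|^2/2}\big]\ge e^{-1}\big(\Pr(E_h)-\Pr(g\cdot s>\tfrac12)\big).$$
Thus $\Pr(E_h)\le e\,\mu^F(h)+e^{-\lambda}$. Substitute this in (1) and use $Ne^{-\lambda}=1/(2T)\le1/n$. ∎

*Proof of Theorem 2.1.* On the event of Lemma 2.2, we show by induction that $f_I\le b_j$ on $\mathcal H$ for every level-$j$ block $I$. At level $0$, we have $f_I\le2\eta B=2$.

Let a level-$(j+1)$ block $I$ consist of $I_1,\dots,I_k$ with $k\le n$. Set $F_i=(f_{I_1}+\dots+f_{I_i})/b_j$ and $F_0=0$. Constants do not affect a maximizer, so $\mu_{I_i}=\mu^{F_{i-1}}$.

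By induction $f_{I_i}/b_j\le1$, so Lemma 2.3(i) applies. Without separation only $j=0$ occurs. There the linear part of $f_{I_i}/b_0$ has norm at most $1/2$, so Lemma 2.3(ii) applies. In either case,
$$\Phi(F_i)\le\Phi(F_{i-1})+\frac{2e+1}{n}.$$
Therefore $\max f_I/b_j\le4\lambda/\gamma+7\le\Lambda$, which completes the induction.

Expanding the definition of $f_t$ gives
$$\eta\langle r_t,h_{t+1}-h\rangle=f_t(h)+\tfrac12\|h_t-h\|^2-\tfrac12\|h_{t+1}-h\|^2-\tfrac12\|h_t-h_{t+1}\|^2.$$
Add $\eta\langle r_t,h_t-h_{t+1}\rangle\le\frac12\eta^2+\frac12\|h_t-h_{t+1}\|^2$ and sum over $t$:
$$\sum_t\langle r_t,h_t-h\rangle\le\frac{b_J+2}{\eta}+\frac{\eta\tau}2=O(\Lambda^J\sqrt\tau).$$
The failure event contributes at most $2\tau/T$ to the expectation.

Finally, there are at most $B/n^j+1$ blocks at level $j$, and $(B/n^j+1)w_j\le2B$. Each level therefore makes $O(nB\lambda^{5/2})$ calls. ∎

### 2.2 Proof of Theorem 1.1

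Play any oracle answer in round $1$. For $m=1,2,4,\dots$, run a fresh copy of Algorithm 1 in rounds $m+1,\dots,\min\{2m,T\}$, using the sample $x_1,\dots,x_m$.

Let $\Delta_m$ be the largest difference between the sample mean and the population mean of $hr$ over $\mathcal H\times\mathcal R$. Then $\mathbb E\Delta_m=O(\sqrt{\log N/m})$. By bilinearity, $\Delta_m$ bounds the same differences over the convex hulls. Passing to population losses thus adds at most $2m\Delta_m$ to the regret of this run.

The learner's realized and population losses have the same expectation. For each fixed $h$, the sum $\sum_t\big(\mathbb E_{\mathcal D}[hr_t]-h(x_t)r_t(x_t)\big)$ is $\sqrt T$-subgaussian, by Hoeffding's lemma applied to its martingale differences. Passing to realized losses therefore adds at most $\sqrt{2T\log N}$. Summing the regret and call bounds over the runs proves the theorem. ∎

## 3 Lower Bounds for Hybrid Learning

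In this section $\mathcal D$ is uniform on a Boolean cube, and inner products are taken under $\mathcal D$. The coordinate functions are orthonormal. Every $h^*\in\operatorname{conv}\mathcal H$ fixed before play satisfies
$$\mathrm{Reg}(T)\ge\mathbb E\sum_t\langle h_t-h^*,r_t\rangle.\tag{2}$$

*Proof of Theorem 1.2(a) and (b).* Let $\mathcal H$ consist of the coordinates $e_1,\dots,e_{2Q}$ of $\{\pm1\}^{2Q}$, and let $h^*$ be their average. This class is $1$-separated on the cube. Each $h_t$ has at most $Q$ nonzero coefficients.

For (a), the adversary plays the coordinate with the largest coefficient in $h_t$. Then $\langle h_t,r_t\rangle\ge1/Q$, while $\langle h^*,r_t\rangle=1/(2Q)$.

For (b), let $A$ be a set of $Q$ coordinates with coefficient zero, and play $r_t=-\operatorname{sign}\sum_{i\in A}e_i$. Then $\langle h_t,r_t\rangle=0$. Khintchine's inequality gives
$$-\langle h^*,r_t\rangle=\frac1{2Q}\,\mathbb E\Big|\sum_{i\in A}e_i\Big|\ge\frac{\sqrt{Q/2}}{2Q}=\frac1{\sqrt{8Q}}.\qquad∎$$

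*Proof of Theorem 1.2(c).* Let $m=\lceil\sqrt{8Q}\rceil\le4\sqrt Q$ and $K=2Qm$. Call the coordinates of $\{\pm1\}^{2K}$ by the names $e_1,\dots,e_K,z_1,\dots,z_K$. Draw a uniformly random sequence $\pi_1,\dots,\pi_m$ of distinct elements of $[K]$, and define
$$h_{j,a,b}=\frac1{2m}\Big(\sum_{l\le j}e_{\pi_l}+(m-j)e_a\Big)+\frac12z_b.$$
The class $\mathcal H$ contains these functions for $0\le j\le m$, $a\notin\{\pi_1,\dots,\pi_m\}$ and $b\in[K]$. We call $j$ the level. The oracle returns the lexicographically first minimizer. Let $\mathcal R=\{-e_a\}\cup\{z_b\}$, and let $h^*$ be the average of $h_{m,a,b}$ over $b$.

**The adversary.** Divide the rounds into $m$ phases, each of length at least $T/(2m)$. In phase $l$, play some $z_b$ with $\langle h_t,z_b\rangle\ge1/m$ if one exists. Otherwise play $-e_{\pi_l}$. We assign each oracle call to the phase of the next prediction.

**Later levels stay hidden.** Consider an auxiliary run in which calls in phase $l$ are answered from
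$$\mathcal H_l=\{h_{j,a,b}: j\le l,\ a\notin\{\pi_1,\dots,\pi_l\},\ b\in[K]\}.$$
Through phase $l$, this run depends on $\pi$ only through $\pi_1,\dots,\pi_l$. Each answer therefore has $a\in\{\pi_{l+1},\dots,\pi_m\}$ with probability at most $m/K$. With probability at least $1/2$, this never happens.

On that event every auxiliary answer belongs to $\mathcal H$. Moreover $\mathcal H\subseteq\operatorname{conv}\mathcal H_l$, because for $j>l$,
$$h_{j,a,b}=\frac1{m-l}\Big(\sum_{i=l+1}^jh_{l,\pi_i,b}+(m-j)h_{l,a,b}\Big).$$
So each auxiliary answer is also optimal in $\mathcal H$. Every lexicographically earlier member of $\mathcal H$ lies in $\mathcal H_l$, so it is the true answer. The two runs thus coincide, and no hypothesis of level at least $l$ is returned before phase $l$.

**Regret.** When $r_t=z_b$, the summand in (2) is at least $1/m-1/(2K)\ge1/(2m)$. When $r_t=-e_{\pi_l}$, it equals $(1-p)/(2m)$, where $p$ is the weight of $h_t$ on levels at least $l$. In particular, every summand is nonnegative.

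In the second case, each hypothesis has weight less than $2/m$. On the event above, this gives $p\le1/2$ in every phase with at most $m/4$ calls. Since $m^2\ge8Q$, at least $m/2$ phases have that few calls. The regret, averaged over $\pi$, is at least
$$\frac12\cdot\frac m2\cdot\frac T{2m}\cdot\frac1{4m}\ge\frac T{128\sqrt Q}.$$
Some fixed $\pi$ attains this bound. ∎

## 4 Application to Games

*Proof of Corollary 1.3.* Draw $O(\varepsilon^{-2}\log N)$ points, enough that the expected largest error in a payoff is at most $\varepsilon/4$.

Write $u(a,b)=a\,c(b)+c_0(b)$, where $c$ is affine and $|c|\le1$. The first player runs Algorithm 1 on the sample with losses $c\circ r_t\in\operatorname{conv}(c\circ\mathcal R)$. The second player does the same for $-u$, with the arguments exchanged.

After $T$ rounds, the empirical gap of the average strategies equals the sum of the two regrets divided by $T$. By Theorem 2.1, its expectation is $O(\Lambda^J/\sqrt T)$. Take $J=\lceil1/\alpha\rceil$. Then $T=\varepsilon^{-2}\,\mathrm{poly}_\alpha(\log(N/\varepsilon),1/\gamma)$ makes this at most $\varepsilon/2$, and Theorem 2.1 gives the stated number of calls. ∎

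*Proof of Theorem 1.4.* For the randomized bound, use the classes of Theorem 1.2(a). The game has value $1/(2Q)$, and every mixture of at most $Q$ coordinates loses at least $1/Q$ to a best response. The gap is thus at least $1/(2Q)$.

For the deterministic bound, we use a resisting oracle (Nemirovski and Yudin, 1983). Fix $k\ge2$ and a solver that makes at most $k(k-1)$ calls. Let $M=12k^2$ and $\mathcal X=\{1,2\}\times[M]$. Write a function on $\mathcal X$ as a pair $(p,q)$ of functions on $[M]$. Inner products are averages over $[M]$.

**The game.** We will construct orthogonal functions $e_{j,i}:[M]\to[-1,1]$, for $j,i\in[k]$, with $\|e_{j,i}\|^2\ge1/2$. They will also satisfy
$$|s_j|\le\tfrac12\ \text{ pointwise},\qquad\text{where } s_j=\frac1{6k}\sum_{l<j}\sum_{i\le k}e_{l,i}.$$
Define
$$\mathcal H=\big\{(e_{j,a},\ s_j\pm\tfrac12e_{j,b}):j,a,b\in[k]\big\},\qquad\mathcal R=\{(q,-p):(p,q)\in\mathcal H\}.$$
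Each class has $2k^3$ members, and we again call $j$ the level. The payoff of $(p,q)$ against $(q',-p')$ is $\frac12(\langle p,q'\rangle-\langle q,p'\rangle)$. This is antisymmetric, so the value is zero.

Against a level-$k$ member of $\mathcal R$, every member of $\mathcal H$ below level $k$ pays $\|e_{j,a}\|^2/(12k)\ge1/(24k)$. A solver that never receives a level-$k$ answer therefore has gap at least $1/(24k)$.

**Separation.** Take $Z=\mathcal X$. Test the member indexed by $(j,a,b,\pm)$ with the function
$$\big(e_{j,a}/\|e_{j,a}\|^2,\ \pm e_{j,b}/\|e_{j,b}\|^2\big),$$
whose $L_2(\mathcal X)$ norm is at most $\sqrt2$. On the two halves, this member scores $1$ and $1/2$, and both scores are maximal. Any other member scores $0$ on the first half or at most $1/6$ on the second. The separation is thus at least $1/(6\sqrt2)>1/9$. The same holds for $\mathcal R$ by symmetry.

**Constructing the functions.** A query to either oracle is a linear objective $\langle\theta,p\rangle+\langle\theta',q\rangle$ on $\mathcal H$. We define the $e_{j,i}$ in lexicographic order, one after receiving each query. Once the solver stops, we continue with zero queries.

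Let $\Sigma$ be the sum of the functions defined so far. Orthogonality gives $\|\Sigma\|^2\le k^2$, so the set $F=\{x:|\Sigma(x)|\ge2k\}$ has at most $M/4$ points.

Consider the polytope of functions $[M]\to[-1,1]$ that vanish on $F$ and are orthogonal to all earlier functions and to both halves of all queries received. It contains zero. Choose the next function to be one of its extreme points.

There are at most $3k^2=M/4$ orthogonality constraints, so at most $M/4$ coordinates outside $F$ differ from $\pm1$. The squared norm is therefore at least $1/2$. Vanishing on $F$ maintains $|\Sigma|\le2k+1\le3k$, which gives the bound on $s_j$.

**Answering a query.** Suppose the query causes $e_{j,i}$ to be defined. This function and all later ones are orthogonal to the query. Every member above level $j$ therefore has objective value
$$\langle\theta',s_j\rangle+\frac1{6k}\sum_b\langle\theta',e_{j,b}\rangle\ \ge\ \langle\theta',s_j\rangle-\frac12\max_b|\langle\theta',e_{j,b}\rangle|.$$
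The right side is attained at level $j$ by taking $a=i$.

Hence the lexicographically first minimizer has level at most $j$. If its level is $j$, then $a,b\le i$, because all larger indices tie with $i$. This minimizer involves only functions already defined and does not depend on later choices. We return it.

All answers are exact for the final game, and the first $k(k-1)$ of them lie below level $k$. Taking $k=\lfloor1/(25\varepsilon)\rfloor$ completes the proof. ∎

## A Deferred Proof from Section 1.2

Let $H$ and $A$ be as in Proposition 1.5, and put $\kappa=1+5\sqrt{2\log(4N)}$. Call a vector *$k$-sparse* if it is $1/k$ times a sum of at most $k$ elements of $A$, with repetition allowed.

**Lemma A.1.** For every $v\in\operatorname{conv}A$ and every integer $k\ge1$, some $k$-sparse $v'$ satisfies $\max_{h\in H}|\langle v-v',h\rangle|\le\kappa/k$.

*Proof.* By a union bound, the symmetric convex set
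$$K=\Big\{y:\max_{h\in H}|\langle y,h\rangle|\le\sqrt{2\log(4N)}\Big\}$$
has Gaussian measure at least $1/2$.

Round the coefficients of $v$ down to multiples of $2^{-i_0}/k$, with $i_0$ large enough that the error is at most $1/k$. For $i=i_0,\dots,1$, apply Theorem 1.6 to the elements whose coefficients are odd multiples of $2^{-i}/k$. Reverse all the signs if necessary so that their sum is nonpositive. Change each of these coefficients by its sign times $2^{-i}/k$.

The coefficients stay nonnegative, their sum does not increase, and they become multiples of $2^{-i+1}/k$. This step adds error at most $5\sqrt{2\log(4N)}\,2^{-i}/k$. Summing over $i$ proves the lemma. ∎

*Proof of Proposition 1.5.* Consider the scales $s=2^i/M<2$ with $i\ge0$. There are at most $p=\log_2(4M)$ of them.

At scale $s$, set $k=\lceil2\kappa/s\rceil$. There are at most $(N+1)^k$ vectors $v'$ that are $k$-sparse. Each defines at most $N$ nonempty sets of the form $\{h\in H:\langle v',h\rangle>c\}$. The samples miss a fixed set of measure $\beta$ with probability at most $e^{-\beta M}$.

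With probability at least $1-\delta$, at every scale, each of these sets that contains no sample therefore has measure at most
$$\beta_s=\frac{(k+1)\log(N+1)+\log(p/\delta)}{M}.$$

On this event, take any $v\in\operatorname{conv}A$ and let $c=\max_i\langle v,h^i\rangle$. Lemma A.1 supplies a $k$-sparse $v'$ with error at most $s/2$. The set $\{h:\langle v',h\rangle>c+s/2\}$ contains no sample, and it contains $\{h:\langle v,h\rangle>c+s\}$. The latter set thus has measure at most $\beta_s$.

Since $\langle v,h\rangle-c\le2$, integrating the tail gives
$$\mathbb E_\mu(\langle v,h\rangle-c)_+\le\frac1M+\sum_ss\beta_s=O\Big(\frac{\log^{5/2}(NM/\delta)}M\Big).\qquad∎$$
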